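# Short Proofs for Differentially Private Multi-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private multi-sampler turns independent samples from an unknown distribution into $m$ independent samples from a nearby one. Cheu and Nayak (ALT '25) showed that shuffled randomized response does this over a domain of size $k$, with error $\alpha$ and $(\varepsilon,\delta)$-differential privacy (DP), from $O\big(m+\frac{k}{\alpha\min(\varepsilon,\varepsilon^2)}\log\frac1\delta\big)$ inputs. Their proof invokes an amplification-by-shuffling theorem. We prove the same bound for the same algorithm from one counting identity and one exponential moment, for all $\varepsilon>0$ at once.

We also give a short proof of their pure DP bound for Gaussians with bounded mean, with better dependence on the dimension, the error and the radius.

## 1 Introduction

An analyst who only needs realistic data can ask for private samples instead of a private model. Raskhodnikova et al. (2021) studied the cost of producing one such sample, and Ghazi et al. (2023) treated Gaussians. Cheu and Nayak (2025) asked for $m$ independent samples. Their main theorem says that, over a finite domain, $m$ enters the cost additively. Their algorithm, ShuRR, applies randomized response to $n$ records, shuffles the reports and releases $m$ of them.

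The accuracy of ShuRR is immediate, so the content of the theorem is privacy. Cheu and Nayak obtain it from the amplification theorem of Feldman et al. (2021). The shortest earlier route we know is the privacy-blanket proof of Balle et al. (2019, Theorem 3.1), stated for $\varepsilon\le1$. That proof conditions on the set of users who answer at random and computes multinomial probabilities of histograms. The likelihood ratio is then a quotient of two dependent binomial counts, whose numerator and denominator need separate tail bounds.

Both routes protect all $n$ reports, which is more than sampling requires. We take $n\ge2m$, at no asymptotic cost, and look only at the released positions. A given record misses them at least half the time. This puts a deterministic floor under the denominator of the likelihood ratio, and what remains is one tail of a symmetric random walk.

### 1.1 Our Results and Techniques

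Theorem numbers attributed to Cheu and Nayak refer to their arXiv version.

1. **Finite domains.** Theorem 1 is their main theorem (their Theorem 13), in both ranges of $\varepsilon$. Its proof, in Section 3.1, uses no fact about privacy except post-processing. It has no multinomial coefficients, no quotient of random counts and no separate argument for large $\varepsilon$. Changing one parameter gives sharper bounds (Corollary 3).

2. **Gaussians.** Theorem 4 strengthens the sample bound of their Theorem 20. Our sampler is a single exponential mechanism with a capped quadratic loss.

3. **Limits of the statements.** The clause of their Theorem 13 for $\varepsilon>1$ is printed with "$\varepsilon$-DP". We read it as $(\varepsilon,\delta)$-DP, in agreement with their proof and their Table 1. Section 5 shows that the literal reading is false, as is their pure DP result for unbounded means (their Theorem 21). It also shows that the large-$\varepsilon$ clause cannot be proved by protecting all $n$ reports.

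| Task ($\varepsilon\le 1$, $L=\ln\frac4\delta$) | Cheu and Nayak | This paper |
|---|---|---|
| $k$-ary, weak | $O\big(m+\frac{kL}{\alpha\varepsilon^2}\big)$ | same (Thm. 1); $O\big(m+\frac{kL}{\alpha\varepsilon}+\frac1\varepsilon\sqrt{mkL/\alpha}\big)$ (Cor. 3) |
| $k$-ary, strong | $O\big(\frac{mkL}{\alpha\varepsilon^2}\big)$ | $O\big(\frac{mkL}{\alpha\varepsilon}\big)$ (Cor. 3) |
| Gaussian, single, pure DP | $\tilde O\big(\frac{d^{3/2}+dR}{\alpha\varepsilon}\big)$ | $O\big(\frac d\varepsilon\log(2+\frac R{\sqrt d})+\frac1\varepsilon\log\frac1{\alpha\varepsilon}\big)$ (Thm. 4) |

*Table 1: Sample complexity bounds.*

Several ingredients come from earlier work. Splitting randomized response into truthful and uniform reports is the starting point of Cheu et al. (2019) and Balle et al. (2019). Section 5 of the latter also reduces privacy to a sum of independent variables; see also Su et al. (2025). Filling in the other records by post-processing appears in Feldman et al. (2021). Exploiting the chance that a record goes unused is the idea of amplification by subsampling (Kasiviswanathan et al., 2011), which Girgis et al. (2021) combined with shuffling. Our contribution is to use that idea to remove the random denominator from the shuffling analysis.

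For Gaussians, we combine the exponential mechanism (McSherry and Talwar, 2007) with the noisy-mean sampler of Ghazi et al. (2023). The construction is related to posterior sampling with a bounded log-likelihood (Wang et al., 2015). Under approximate DP, near-optimal Gaussian multi-samplers are due to Zare Moayedi et al. (2026).

### 1.2 Open Questions

- Is the weak multi-sampling bound of Corollary 3 tight?
- We make no running-time claim for Algorithm 2. Does it have an equally simple polynomial-time variant with the same sample complexity?

## 2 Preliminaries

### 2.1 Measuring Closeness of Distributions

The total variation distance is $\|\mathbf D-\mathbf D'\|_{TV}=\sup_E|\mathbf D(E)-\mathbf D'(E)|$. For densities $g,g'$ it equals $\int\max(g-g',0)$. It is jointly convex.

### 2.2 Differential Privacy

Two datasets of size $n$ are *neighbors* if they differ in one record. An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if, for all neighbors $X,X'$ and events $E$,
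$$\Pr[M(X)\in E]\le e^\varepsilon\Pr[M(X')\in E]+\delta .$$
The case $\delta=0$ is *pure* or *$\varepsilon$-DP* (Dwork et al., 2006). Applying the same randomized map to both outputs preserves the inequality. This is *post-processing*.

#### 2.2.1 Randomized Response

Let $k\ge2$ and $\varepsilon_0>0$, and put
$$p=\frac1{e^{\varepsilon_0}+k-1},\qquad q=1-kp\in(0,1).$$
A *noise symbol* equals each element of $[k]$ with probability $p$, and equals a blank $\bot$ with probability $q$. *Randomized response* on $x\in[k]$ draws a noise symbol and reports it, writing $x$ in place of a blank. It therefore reports $x$ with probability $e^{\varepsilon_0}p$ and each other value with probability $p$, as usual.

### 2.3 Definitions of Sampling Tasks

Fix a class $\mathcal D$ of distributions. Suppose that, for every $\mathbf D\in\mathcal D$, an algorithm given $n$ i.i.d. samples from $\mathbf D$ has output law exactly $\hat{\mathbf D}^{\otimes m}$ for some $\hat{\mathbf D}$. The algorithm performs

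- *weak $(m,\alpha)$-sampling* if always $\|\mathbf D-\hat{\mathbf D}\|_{TV}\le\alpha$;
- *strong $(m,\alpha)$-sampling* if always $\|\mathbf D^{\otimes m}-\hat{\mathbf D}^{\otimes m}\|_{TV}\le\alpha$.

The case $m=1$ is *$\alpha$-sampling*. By a union bound, a weak $(m,\alpha/m)$-sampler is a strong $(m,\alpha)$-sampler.

We write $N^d(\le R,I)$ for the Gaussians $N(\mu,I)$ on $\mathbb R^d$ with Euclidean norm $\|\mu\|\le R$. Inside $O(\cdot)$, $\log\frac1\delta$ stands for $\ln\frac4\delta$, as it does in Cheu and Nayak's proof.

## 3 DP Sampling Algorithms for Finite-Domain Distributions

### 3.1 Weak Multi-Sampling

> **Algorithm 1: ShuRR** (Cheu and Nayak, 2025)
>
> **Parameters:** $\varepsilon,\delta$ and a function $f$. **Input:** $X_1,\dots,X_n\in[k]$.
>
> 1. Set $\varepsilon_0=\ln\big(f(\varepsilon)^2\,n/\ln(4/\delta)-1\big)$.
> 2. Apply randomized response with parameter $\varepsilon_0$ to each record independently.
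> 3. Permute the reports uniformly at random and output the first $m$.

**Theorem 1.** *Let $f(\varepsilon)=\sqrt{\min(\varepsilon,\varepsilon^2)/32}$. For all $\varepsilon>0$, $\alpha,\delta\in(0,1)$ and $m\in\mathbb N$, ShuRR is $(\varepsilon,\delta)$-DP and performs weak $(m,\alpha)$-sampling for distributions over $[k]$ whenever*
$$n\ge\max\left\{2m,\ \frac{32\,k\ln(4/\delta)}{\alpha\min(\varepsilon,\varepsilon^2)}\right\}.$$

We first bound the privacy of Steps 2 and 3 at an arbitrary noise level.

**Lemma 2.** *Let $n\ge2m$ and $\varepsilon_0>0$. For every $\varepsilon>0$ and $u\in(0,1]$, Steps 2 and 3 are $(\varepsilon,\delta_u)$-DP, where*
$$\delta_u=\exp\big(u+2mpu^2-u\varepsilon np/2\big).$$

*Proof.* By symmetry, consider neighbors whose first records are $a\ne b$. Let $Z=(Z_1,\dots,Z_m)$ be the noise symbols at the released positions. They are i.i.d.; call their joint law $Q$. The position $J$ of the first record is uniform on $[n]$ and independent of $Z$.

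For $x\in\{a,b\}$, form $Z^x$ from $Z$ by writing $x$ at position $J$ if $J\le m$ and $Z_J=\bot$. Let $P_x$ be the law of $Z^x$. When $X_1=x$, the output is obtained from $Z^x$ by filling its blanks with records drawn without replacement from $X_2,\dots,X_n$. This rule is the same for both neighbors, so it suffices to compare $P_a$ with $P_b$.

Let $N_s(z)$ count the occurrences of the symbol $s$ in the string $z$. The event $Z^x=z$ happens in one of two ways. Either $Z=z$ and $J$ misses its blanks, or $Z$ is $z$ with one occurrence of $x$ blanked out and $J$ is that position. Blanking out an occurrence multiplies the $Q$-probability by $q/p$, so
$$P_x(z)=Q(z)\left(1-\frac{N_\bot(z)}n+\frac qp\cdot\frac{N_x(z)}{n}\right).\tag{1}$$
Since $N_\bot(z)\le m\le n/2$, we have $P_b\ge Q/2$. Put $S=N_a-N_b$. Whenever $S(z)\le\varepsilon np/2$,
$$P_a(z)-P_b(z)=Q(z)\,\frac{q\,S(z)}{np}\le\frac\varepsilon2\,Q(z)\le\varepsilon P_b(z).$$
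Hence every event $E$ satisfies $P_a(E)\le e^\varepsilon P_b(E)+\Pr[S(Z^a)>\varepsilon np/2]$.

Finally, $S(Z^a)\le S(Z)+1$, and $S(Z)$ is a sum of $m$ independent terms, each equal to $+1$ or $-1$ with probability $p$ apiece and to $0$ otherwise. By Markov's inequality and $\cosh u-1\le u^2$,
$$\Pr[S(Z^a)>\varepsilon np/2]\le e^{u-u\varepsilon np/2}\big(1+2p(\cosh u-1)\big)^m\le\delta_u.\qquad\blacksquare$$

*Proof of Theorem 1.* Put $\lambda=\ln(4/\delta)/f(\varepsilon)^2$. The hypothesis gives $n/\lambda\ge k/\alpha>k\ge2$. So $\varepsilon_0>0$, and $1/p=n/\lambda+k-2$ lies between $n/\lambda$ and $2n/\lambda$. In particular, $np\ge\lambda/2$ and $kp\le\alpha$.

For privacy, apply Lemma 2 with $u=\min(\varepsilon,1)/4$. Since $2mu\le n\varepsilon/4$,
$$\delta_u\le\exp\left(\frac14-\frac{u\varepsilon np}4\right)\le\exp\left(\frac14-\frac{\lambda\min(\varepsilon,\varepsilon^2)}{32}\right)=e^{1/4}\,\frac\delta4<\delta .$$

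For accuracy, let the records be i.i.d. from $\mathbf D$. The reports are then i.i.d. from $\hat{\mathbf D}=(1-kp)\mathbf D+kp\,\mathbf U$, where $\mathbf U$ is uniform on $[k]$. An independent permutation preserves this law, and $\|\mathbf D-\hat{\mathbf D}\|_{TV}\le kp\le\alpha$. $\blacksquare$

This completes the proof of the main theorem. It does not depend on anything below.

### 3.2 Strong Multi-Sampling

Theorem 1 with error $\alpha/m$ recovers Cheu and Nayak's strong multi-sampler (their Theorem 16). Another choice of $u$ does better.

**Corollary 3.** *Let $\varepsilon>0$, $\alpha,\delta\in(0,1)$ and $L=\ln(4/\delta)$. With a suitable $\varepsilon_0$, Steps 2 and 3 give an $(\varepsilon,\delta)$-DP weak $(m,\alpha)$-sampler whenever*
$$n\ge\max\left\{2m,\ \frac{4kL}{\alpha\varepsilon},\ \frac4\varepsilon\sqrt{\frac{2mkL}\alpha}\right\}.$$
*Consequently, $O\big(m+\frac{mkL}{\alpha\varepsilon}\big)$ records suffice for strong $(m,\alpha)$-sampling.*

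*Proof.* Choose $\varepsilon_0$ so that $p=\alpha/k$. Accuracy follows as before. In Lemma 2, take $u=\min\{1,\sqrt{L/(2mp)}\}$. Then $2mpu^2\le L$, and the hypothesis gives $u\varepsilon np/2\ge2L$. Thus $\delta_u\le e^{1-L}<\delta$. For the last claim, replace $\alpha$ by $\alpha/m$. $\blacksquare$

## 4 DP Sampling Algorithms for Gaussian Distributions

A linear change of variables reduces known covariance to covariance $I$. Let $n\ge2$, $\sigma^2=1-1/n$ and $G\sim N(0,I)$. Markov's inequality applied to $e^{\|G\|^2/4}$ gives
$$\Pr[\|G\|>t]\le2^{d/2}e^{-t^2/4}.\tag{2}$$

Let $\bar X$ be the mean of $n$ samples from $N(\mu,I)$. A draw from $N(\bar X,\sigma^2I)$ has law exactly $N(\mu,I)$, a fact used by Ghazi et al. (2023). Its density given the data is proportional to $\exp\big(-\sum_i\|y-X_i\|^2/(2n-2)\big)$. We make it private by capping each summand.

> **Algorithm 2: Capped Gaussian sampler**
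>
> **Parameters:** $\varepsilon,R$. **Input:** $X_1,\dots,X_n\in\mathbb R^d$.
>
> 1. Set $\rho=\frac14\sqrt{\varepsilon(n-1)}$ and $K=\{y:\|y\|\le R+3\rho\}$.
> 2. Output $y\in K$ with density proportional to $\exp\Big(-\sum_i\min\Big\{\frac{\|y-X_i\|^2}{2(n-1)},\frac\varepsilon2\Big\}\Big)$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $\varepsilon,R>0$ and $\alpha\in(0,1)$, Algorithm 2 is $\varepsilon$-DP and performs $\alpha$-sampling for $N^d(\le R,I)$ whenever*
$$n\ge1+\frac C\varepsilon\left(d\ln\Big(2+\frac R{\sqrt d}\Big)+\ln\frac{1+1/\varepsilon}\alpha\right).$$

*Proof.* Replacing a record changes the unnormalized density, and hence its integral, by a factor between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$. This proves privacy.

For accuracy, let $\varphi$ be the density of $N(\bar X,\sigma^2I)$. The output density is proportional on $K$ to
$$g(y)=(2\pi\sigma^2)^{-d/2}\exp\frac{s-h(y)}{2\sigma^2},$$
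where $h(y)=\frac1n\sum_i\min\{\|y-X_i\|^2,16\rho^2\}$ and $s=\frac1n\sum_i\|X_i-\bar X\|^2$.

Suppose that every $X_i$ is within $\rho$ of $\mu$, so that $s\le\rho^2$. Let $K_0\subseteq K$ be the ball of radius $3\rho$ about $\mu$.

- On $K_0$ no term is capped, so $h(y)=\|y-\bar X\|^2+s$ and $g=\varphi$.
- Off $K_0$ we have $h\ge4\rho^2$, so $g\le e^{-3\rho^2/2}$.

Thus $\int_Kg\le1+\tau$, where $\tau=\mathrm{vol}(K)e^{-3\rho^2/2}$, and the output density is at least $(1-\tau)\varphi$ on $K_0$. Its TV distance from $\varphi$ is therefore at most $\tau+\int_{K_0^c}\varphi$.

Now average over the data. The average of $\varphi$ is the density of $N(\mu,I)$, and our supposition fails with probability at most $n\Pr[\|G\|>\rho]$. The sampling error is at most
$$\tau+(n+1)\Pr[\|G\|>\rho].\tag{3}$$

For large $C$ we have $\rho\ge3\sqrt d$. A ball of radius $r$ has volume at most $(5r/\sqrt d)^d$, and $15t\le e^{t^2/2}$ for $t\ge3$. Hence
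$$\mathrm{vol}(K)\le(1+R/\sqrt d)^d(15\rho/\sqrt d)^d\le(1+R/\sqrt d)^de^{\rho^2/2}.$$
Also, $n+1=2+16\rho^2/\varepsilon\le(2+128/\varepsilon)e^{\rho^2/8}$. By (2), the quantity (3) is at most
$$(1+R/\sqrt d)^de^{-\rho^2}+(2+128/\varepsilon)\,2^{d/2}e^{-\rho^2/8}.$$
Since $\rho^2=\varepsilon(n-1)/16$, each term is at most $\alpha/2$ when $C$ is large enough. $\blacksquare$

Because $d\ln(2+R/\sqrt d)\le d+R\sqrt d$, Theorem 4 implies the bound $\tilde O\big((d^{3/2}+dR)/(\alpha\varepsilon)\big)$ of Cheu and Nayak. Running it on $m$ disjoint batches gives a pure DP weak multi-sampler. Using error $\alpha/m$ gives a strong one, whose cost grows as $m\log m$ instead of $m^2$.

**Remark 5 (The original sampler).** Cheu and Nayak's own algorithm also has a short analysis. It clips each $X_i$ to a vector $\hat X_i$ of norm at most $B$ and draws from $N(V,\sigma^2I)$, where $V=(\eta+\sum_i\hat X_i)/n$ and $\eta$ has density proportional to $e^{-\|\eta\|/b}$. One replacement moves the sum by at most $2B$, so taking $b=2B/\varepsilon$ gives $\varepsilon$-DP by the triangle inequality.

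By Pinsker's inequality, $N(V,\sigma^2I)$ is within TV distance $\|V-\bar X\|$ of $N(\bar X,\sigma^2I)$. In polar coordinates, $\mathbb E\|\eta\|=db$. The sampling error is therefore at most
$$\mathbb E\|V-\bar X\|\le\frac{2dB}{\varepsilon n}+\int_{B-R}^\infty\Pr[\|G\|>t]\,dt .$$
For $\alpha\le1/2$, take $B=R+3\sqrt{d\ln(1/\alpha)}$ and $n\ge dB/(\alpha\varepsilon)$. By (2), the error is $O(\alpha)$.

## 5 Lower Bounds

This section justifies item 3 of Section 1.1. We use the fact that an $\varepsilon$-DP algorithm changes the probability of an event by a factor of at most $e^{\varepsilon n}$ between any two datasets of size $n$.

### 5.1 Finite-Domain Distributions

**Proposition 6.** *For $\alpha<1/2$, every $\varepsilon$-DP weak $(m,\alpha)$-sampler over $[k]$ has $n\ge\frac m\varepsilon\ln\frac{1-\alpha}\alpha$.*

*Proof.* Apply the accuracy guarantee to the point masses at $1$ and $2$. The output $(1,\dots,1)$ has probability at least $(1-\alpha)^m$ on the all-ones dataset and at most $\alpha^m$ on the all-twos dataset. So $(1-\alpha)^m\le e^{\varepsilon n}\alpha^m$. $\blacksquare$

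For fixed $\varepsilon$, the coefficient of $m$ is unbounded as $\alpha\to0$. No pure DP algorithm can therefore meet the bound of Theorem 1, even for $\varepsilon>1$.

**Remark 7 (Some reports must be withheld).** Run ShuRR with $k=2$ and $m=n$, so that $p=\lambda/n$ with $\lambda=\ln(4/\delta)/f(\varepsilon)^2$. As $n\to\infty$, the probability of the all-ones output tends to $e^{-\lambda}=(\delta/4)^{1/f(\varepsilon)^2}$ on the all-ones dataset. It tends to $0$ on a neighbor containing a $2$. So $(\varepsilon,\delta)$-DP fails for large $n$ if $f(\varepsilon)^2\ge2$ and $\delta<1/4$.

The large-$\varepsilon$ clause needs $f(\varepsilon)^2=\Omega(\varepsilon)$ for accuracy, so it cannot follow from privacy of the full list of reports. In particular, Cheu and Nayak's explicit choice $f(\varepsilon)^2=\varepsilon/384$, with $n=m$ permitted, fails for $\varepsilon\ge768$. Theorem 1 shows that their asymptotic bound is nevertheless correct.

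### 5.2 Gaussians with Unbounded Mean

The following is a standard packing argument, in the style of Hardt and Talwar (2010).

**Proposition 8.** *For $\alpha<1$, no $\varepsilon$-DP algorithm performs $\alpha$-sampling for $N^d(\le\infty,I)$.*

*Proof.* Suppose $M$ does, using $n$ records. Choose $r$ with $\Pr[\|G\|\le r]\ge(1+\alpha)/2$. On samples from $N(\mu,I)$, the output lies within $r$ of $\mu$ with probability at least $(1-\alpha)/2$. For any fixed dataset $X$, the law of $M(X)$ thus gives every ball of radius $r$ mass at least $e^{-\varepsilon n}(1-\alpha)/2$. There are infinitely many disjoint such balls, a contradiction. $\blacksquare$
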